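\documentclass[aps,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-1}
\usepackage{amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dec}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp thresholds for the conversion of full-rank random states\\ in the resource theory of coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two independent random pure states of large dimension are almost never connected by an incoherent operation. We study the same question for mixed states, where no majorization criterion is available. Let the source and the target be independent $n$-dimensional random states, induced by environments of dimensions $s\geq n$ and $t\geq n$. We prove that, as $n\to\infty$, exact single-copy conversion has a sharp threshold at $t=ns/(2\log n)$ for incoherent and for strictly incoherent operations, and at $t=s$ for dephasing-covariant and for maximally incoherent operations. Across the first threshold the optimal success probability jumps from exactly zero to exactly one. We also prove that, with probability tending to one, two independent Hilbert--Schmidt random states are incomparable in all four classes, and that under strictly incoherent operations they remain so however many copies of the source are supplied.
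\end{abstract}

\maketitle

\section{Introduction}

A resource theory orders quantum states by convertibility, and one may ask what this order looks like on typical states. For entanglement, Nielsen~\cite{Nielsen} conjectured that two random pure states of a large bipartite system are almost never comparable. Cunden, Facchi, Florio and Gramegna~\cite{CFFG} proved the analogous statement for coherence. Jain, Kwan and Michelen~\cite{JKM} then proved Nielsen's conjecture, and obtained a polynomial bound on the probability of comparability in the case of coherence. Related orders on probability vectors were studied in~\cite{CCGO}.

These results rest on the fact that pure-state conversion is decided by majorization. The authors of~\cite{CFFG} closed their paper by asking how far the probabilistic approach extends, in particular beyond pure states. There the starting point is missing, since no comparable criterion is known for mixed states of dimension larger than two. Moreover, the choice of free operations begins to matter. Strictly incoherent, incoherent and dephasing-covariant operations (SIO, IO and DIO) induce the same order on pure states, but different orders on mixed states~\cite{LRA,Liu}. All three are contained in the maximally incoherent operations (MIO).

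The closest earlier result on generic mixed states that we know is due to Lami, Regula and Adesso~\cite{LRA}: almost no state yields pure coherence under SIO. Many-copy rates for random mixed states were recently considered in the theory of magic~\cite{Magic}. To our knowledge, it was not known, for any of the four classes, when one generic mixed state can be converted into another.

In this article we answer that question for the full-rank induced measures. The source is the $n$-dimensional marginal of a random pure state with an environment of dimension $s\geq n$. The target is drawn independently, with an environment of dimension $t\geq n$. A larger $t$ makes the target more mixed, and so easier to reach. As for the separability of random states~\cite{ASY}, the transition is sharp. It takes place at
\[
t=\frac{ns}{2\log n}\quad\text{for SIO and IO},\qquad\qquad t=s\quad\text{for DIO and MIO}.
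\]
Thus the four classes fall into two pairs, separated by a factor that is almost the dimension of the system. For the first pair the constant comes from a random assignment problem, and an explicit randomized greedy protocol attains it.

The paper is organized as follows. Section~\ref{sec:resource} fixes the definitions. Section~\ref{sec:random} describes the random states and states our two main probabilistic estimates. In Section~\ref{sec:results} we derive the two thresholds, together with mixed-state versions of the incomparability theorem of~\cite{CFFG}. Section~\ref{sec:remarks} discusses related problems. The two estimates are proved in the Appendices.

\section{Resource theories of coherence}\label{sec:resource}

\subsection{Free operations}

Fix a basis $\{|x\rangle\}$ of $\mathbb{C}^n$, indexed by $[n]=\{1,\dots,n\}$. We write $\Dec(Z)$ for the diagonal part of a matrix $Z$, $Z^\circ=Z-\Dec(Z)$ for its off-diagonal part, and $Z_y$ for its $y$th row. The operator and Hilbert--Schmidt norms are $\|Z\|$ and $\|Z\|_2$. Logarithms are natural.

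A matrix is \emph{incoherent} if each of its columns has at most one nonzero entry, and \emph{strictly incoherent} if the same also holds for its rows. A quantum channel belongs to
\begin{itemize}
\item IO if it has a representation by incoherent Kraus operators~\cite{BCP};
\item SIO if it has a representation by strictly incoherent Kraus operators~\cite{WY};
\item DIO if it commutes with $\Dec$~\cite{CG,MS};
\item MIO if it maps diagonal states to diagonal states~\cite{Aberg}.
\end{itemize}
One has $\mathrm{SIO}\subset\mathrm{IO}\subset\mathrm{MIO}$ and $\mathrm{SIO}\subset\mathrm{DIO}\subset\mathrm{MIO}$. A class \emph{converts} $\rho$ into $\sigma$ if one of its channels maps $\rho$ exactly to $\sigma$. The maximal success probability $\Pi(\rho,\sigma)$ under IO is the supremum of all $p\geq0$ such that $\sum_\alpha K_\alpha\rho K_\alpha^\dagger=p\sigma$, the sum running over some of the incoherent Kraus operators of a channel.

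\subsection{Convertibility and monotones}

For pure states, convertibility under SIO, IO or DIO is equivalent to majorization of the diagonals~\cite{DBG,Regula}. For qubits the problem is solved in~\cite{CG}. For general states we shall use two necessary conditions. By data processing, the relative entropy of coherence~\cite{Aberg,BCP}
\[
C_{\rm r}(\rho)=\min_{\tau\ \text{diagonal state}}D(\rho\|\tau)=S_{\rm vN}(\Dec(\rho))-S_{\rm vN}(\rho)
\]
does not increase under MIO. Among full-rank states the same is true, for each integer $k\geq2$, of
\begin{equation}\label{eq:Mk}
M_k(\rho)=\inf\bigl\{\tr[(n\rho E)^k]\colon E>0\text{ diagonal},\ \tr E^{-k'}=n\bigr\},\qquad k'=\frac{k}{k-1}.
\end{equation}
Indeed, for $E=(n\tau)^{-1/k'}$ the trace equals $n\exp[(k-1)\widetilde D_k(\rho\|\tau)]$, and the sandwiched R\'enyi divergence $\widetilde D_k$ does not increase under channels~\cite{FL}.

\section{Random mixed states}\label{sec:random}

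Throughout, $s=s(n)\geq n$ and $t=t(n)\geq n$ are integers. Let $X$ and $Y$ be independent matrices of sizes $n\times s$ and $n\times t$, with independent standard complex Gaussian entries ($\E|X_{11}|^2=1$). Put
\[
R=\frac{XX^\dagger}{s},\quad S=\frac{YY^\dagger}{t},\qquad
\rho=\frac{R}{\tr R},\quad \sigma=\frac{S}{\tr S},\qquad
G=\sqrt s\,R^\circ,\quad W=\sqrt t\,S^\circ .
\]
The states $\rho$ and $\sigma$ follow the induced measures with environments $s$ and $t$~\cite{ZS}. An environment of dimension $n$ gives the Hilbert--Schmidt measure, that is, the normalized volume on the set of all states.

An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$. It is \emph{negligible} if its probability is smaller than every power of $1/n$. The letters $C$ and $b$ denote positive constants. They may change from line to line and depend on fixed parameters, but not on $n,s,t$.

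\subsection{Standard estimates}

We use Gaussian concentration and the following facts~\cite{AS,Vershynin}. A $k\times s$ standard Gaussian matrix $X_0$ satisfies, with probability at least $1-2e^{-u^2}$,
\begin{equation}\label{eq:sv}
\|X_0X_0^\dagger/s-I\|\leq C(\eta+\eta^2),\qquad \eta=(\sqrt k+u)/\sqrt s .
\end{equation}
Hence, outside a negligible event,
\begin{equation}\label{eq:good}
\|R-I\|\leq C\sqrt{n/s},\qquad \max_{x,x'}|(R-I)_{xx'}|\leq C\log n/\sqrt s,
\end{equation}
and likewise for $S$ and $t$. In particular $\|G\|,\|W\|\leq C\sqrt n$, and all diagonal entries of $\rho$ and $\sigma$ are $(1+o(1))/n$.

If $h$ is a standard Gaussian row vector and $B$ is Hermitian with $\|B\|<1$, then
\begin{equation}\label{eq:mgf}
\log\E \exp(hBh^\dagger-\tr B)\leq\frac{\|B\|_2^2}{2(1-\|B\|)} .
\end{equation}
Consequently, for any matrix $B$ independent of $h$, outside a negligible event,
\begin{equation}\label{eq:HW}
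|hBh^\dagger-\tr B|\leq\|B\|_2\log^2n .
\end{equation}
By concentration on the sphere, a unitarily invariant Hermitian $n\times n$ matrix $Z$ satisfies, outside a negligible event,
\begin{equation}\label{eq:levy}
\|\Dec(Z)-n^{-1}(\tr Z)I\|\leq\|Z\|\log n/\sqrt n .
\end{equation}

Finally, suppose that $n/s\to u\in[0,1]$ and $s/t\to\theta\in[0,1]$. Let $Q_\theta$ be the decreasing quantile function of the density
\begin{equation}\label{eq:MP}
p_\theta(x)=\frac{\sqrt{4\theta-(x-\theta\sqrt u)^2}}{2\pi\theta(1+\sqrt u\,x)},\qquad |x-\theta\sqrt u|\leq2\sqrt\theta,
\end{equation}
and put $Q_0=0$. This law has mean zero and variance $\theta$. The $j$th largest eigenvalues of $\sqrt{ns}(\rho-I/n)$ and $\sqrt{ns}(\sigma-I/n)$ are w.h.p.\ $Q_1(j/n)+o(1)$ and $Q_\theta(j/n)+o(1)$, uniformly in $j$. This is the Marchenko--Pastur law, or the semicircle law if $u=0$, together with the convergence of the extreme eigenvalues~\cite[Ch.~6]{AS}.

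\subsection{Alignment of two random states}

To measure how much a state resembles $\sigma$ we use an observable with independent bounded entries. Write $YY^\dagger=TT^\dagger$ with $T$ lower triangular and positive on the diagonal. The entries of $T$ are independent, those below the diagonal are standard complex Gaussians, and $T_{zz}^2$ has the Gamma law of shape $t-z+1$~\cite{Goodman}. Fix $L\geq1$, and let $V$ be the Hermitian matrix with zero diagonal and
\[
V_{yz}=T_{yz}1_{|T_{yz}|\leq L}\qquad (y>z).
\]
The number $\kappa_L=\E|V_{21}|^2$ increases to $1$ as $L\to\infty$.

\begin{lem}\label{lem:witness}
If $n\leq t\leq t_0$ and $t_0/n\to\infty$, then w.h.p.\ $\tr(V\sigma)\geq(\kappa_L-o(1))\,n/\sqrt{t_0}$.
\end{lem}

\begin{proof}
We have
\[
\tr(VTT^\dagger)=2\sum_{y>z}|V_{yz}|^2T_{zz}+2\re\sum_{y>z>j}\overline{V_{yz}}\,T_{yj}\overline{T_{zj}} .
\]
The terms of the second sum are orthogonal, so that sum is $O(n^{3/2})$ in probability. Also, w.h.p.\ $T_{zz}=\sqrt{t-z+1}+O(\log n)$ for all $z$, and $\tr TT^\dagger=(1+o(1))nt$. Chebyshev's inequality gives
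\[
\tr(V\sigma)=(\kappa_L+o(1))\frac{\vartheta n}{\sqrt t},\qquad \vartheta=\frac2{n^2}\sum_z(n-z)\sqrt{1-\frac{z-1}t}\geq\frac45-o(1).
\]
This suffices if $t\leq t_0/2$. If $t>t_0/2$, then $\vartheta=1-o(1)$.
\end{proof}

Our first estimate bounds the same observable after any incoherent Kraus operator, even one chosen with full knowledge of both states. It is proved in Appendix~\ref{app:upper}.

\begin{prop}\label{prop:upper}
Fix $L\geq1$ and $\delta>0$. W.h.p., every incoherent $n\times n$ matrix $K$ satisfies
\[
\tr(VK\rho K^\dagger)\leq(1+\delta)\sqrt{\frac{2n\log n}{s}}\;\tr(K\rho K^\dagger).
\]
\end{prop}

The second estimate goes in the opposite direction. For given $X$ and $Y$, consider a random strictly incoherent $n\times n$ matrix $K$ with finitely many values, and write $\av{\cdot}$ for the average over $K$ alone. Let $\CC$ be the set of all matrices $\av{KGK^\dagger}$ obtained under the constraints
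\[
\av{K^\dagger K}\leq I,\qquad \av{KK^\dagger}\leq I .
\]
This set is convex and contains $0$. The following is proved in Appendix~\ref{app:lower}.

\begin{prop}\label{prop:lower}
Fix $0<\nu<1$ and suppose that $t\geq n^2/(2\log n)$. Then w.h.p.\ $\nu\sqrt{2\log n/n}\;W\in\CC$.
\end{prop}

\section{Volume of the set of convertible pairs}\label{sec:results}

\subsection{The threshold for SIO and IO}

\begin{thm}\label{thm:IO}
Let $\rho$ and $\sigma$ be independent induced states on $\mathbb{C}^n$ with environments $s,t\geq n$. Fix $\eps>0$ and put $t_c=ns/(2\log n)$.
\begin{itemize}
\item[(i)] If $t\geq(1+\eps)t_c$, then w.h.p.\ SIO converts $\rho$ into $\sigma$.
\item[(ii)] If $t\leq(1-\eps)t_c$, then w.h.p.\ $\Pi(\rho,\sigma)=0$. In particular IO does not convert $\rho$ into $\sigma$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Choose $\nu<1$ with $\nu\sqrt{1+\eps}>1$, and take $K$ from Proposition~\ref{prop:lower}. Then $\alpha\av{K\rho^\circ K^\dagger}=\sigma^\circ$, where
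\[
\alpha=\frac1\nu\sqrt{\frac{t_c}{t}}\;\frac{\tr R}{\tr S}
\]
is w.h.p.\ at most a constant smaller than one. The matrix $\tau=\sigma-\alpha\av{K\rho K^\dagger}$ is therefore diagonal. It is positive, because $\av{KK^\dagger}\leq I$ and the diagonal entries of both states are $(1+o(1))/n$. The matrix $E=I-\alpha\av{K^\dagger K}$ is also diagonal and positive, and $\tr(E\rho)=\tr\tau$. Hence
\[
Z\mapsto\alpha\av{KZK^\dagger}+\tr(EZ)\,\frac{\tau}{\tr\tau}
\]
is a channel that maps $\rho$ to $\sigma$. Its second term has Kraus operators proportional to $\kb yx$, so the channel is in SIO.

(ii) If $\Pi(\rho,\sigma)>0$, summing Proposition~\ref{prop:upper} over the successful Kraus operators gives $\tr(V\sigma)\leq(1+\delta)n/\sqrt{t_c}$. For $L$ large and $\delta$ small, this contradicts Lemma~\ref{lem:witness} with $t_0=(1-\eps)t_c$.
\end{proof}

For random pure states, the success probability is almost surely positive and w.h.p.\ smaller than one~\cite{CFFG}. Here, away from the threshold, it is w.h.p.\ either zero or one.

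\subsection{The threshold for DIO and MIO}

\begin{thm}\label{thm:DIO}
Let $\rho$ and $\sigma$ be independent induced states on $\mathbb{C}^n$ with environments $s,t\geq n$. Fix $\eps>0$.
\begin{itemize}
\item[(i)] If $t\geq(1+\eps)s$, then w.h.p.\ DIO converts $\rho$ into $\sigma$.
\item[(ii)] If $t\leq(1-\eps)s$, then w.h.p.\ MIO does not convert $\rho$ into $\sigma$.
\end{itemize}
\end{thm}

\begin{proof}
Put $A=\sqrt{ns}(\rho-I/n)$ and $B=\sqrt{ns}(\sigma-I/n)$. It is enough to argue along subsequences, so we assume that $n/s\to u$. By~\eqref{eq:levy}, $\|\Dec(A)\|=o(1)$.

(i) We may also assume that $s/t\to\theta<1$. We first compare the spectra, by the classical crossing argument~\cite{KN}. For $\theta>0$ the support of $p_\theta$ lies in the interior of that of $p_1$. On it, $p_\theta>p_1$ holds exactly where a certain concave quadratic polynomial is positive. So $p_1-p_\theta$ has the sign pattern $+,-,+$, and the two distribution functions cross once. Consequently $Q_1-Q_\theta$ is positive on some interval $[0,z_0)$ and negative on $(z_0,1]$. This is also true for $\theta=0$. Since $Q_1$ and $Q_\theta$ are continuous with integral zero, there is a $\delta>0$ such that
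\[
\int_0^z\bigl[(1-\delta)Q_1-Q_\theta\bigr]\geq b\min(z,1-z),\qquad 0\leq z\leq1 .
\]
The matrices $A$ and $B$ are traceless and their eigenvalues converge uniformly. Hence w.h.p.\ the spectrum of $(1-\delta)A$ majorizes that of $B$. So there is a doubly stochastic matrix $(\tau_{lk})$, depending only on the spectra, such that $\lambda_l(B)=(1-\delta)\sum_k\tau_{lk}\lambda_k(A)$.

Split the ordered spectrum of $A$ into $m=\lceil\log n\rceil$ consecutive blocks $J_j$ of nearly equal sizes $n_j$, with spectral projections $P_j$. Let $\varphi_l$ be the eigenvectors of $B$, and define
\[
B_j=\frac n{n_j}\sum_l\sum_{k\in J_j}\tau_{lk}\kb{\varphi_l}{\varphi_l},\qquad \Phi(Z)=\frac1n\sum_j\tr(P_jZ)B_j .
\]
Then $0\leq B_j\leq2mI$, $\tr B_j=n$ and $\sum_jn_jB_j=nI$, so $\Phi$ is a unital channel. The eigenvalues of $A$ vary by $o(1)$ within each block, so $\|B-(1-\delta)\Phi(A)\|=o(1)$. Therefore $\Xi=B^\circ-(1-\delta)\Phi(A^\circ)^\circ$ has norm $o(1)$. Set
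\[
\mathcal{E}(Z)=(\tr Z)\Dec(\sigma)+(1-\delta)\Phi(Z^\circ)^\circ+\frac{\tr(A^\circ Z)}{\|A^\circ\|_2^2}\,\Xi .
\]
This map preserves the trace and commutes with $\Dec$. It sends $A^\circ$ to $B^\circ$, and hence $\rho$ to $\sigma$. Its Choi matrix, multiplied by $n$, is
\[
I\otimes n\Dec(\sigma)+(1-\delta)\sum_j(P_j^\circ)^{\mathsf T}\otimes B_j^\circ+\frac{n}{\|A^\circ\|_2^2}(A^\circ)^{\mathsf T}\otimes\Xi .
\]
Here $\|A^\circ\|_2^2=(1+o(1))n$. By~\eqref{eq:levy}, $P_j^\circ=P_j-(n_j/n)I$ and $B_j^\circ=B_j-I$ up to errors of norm $O(n^{-1/3})$. The displayed matrix therefore equals
\[
\delta\, I\otimes I+(1-\delta)\sum_jP_j^{\mathsf T}\otimes B_j+o(1)
\]
in operator norm. It is positive for large $n$, so $\mathcal{E}$ is a channel.

(ii) Let $f(x)=(1+x)\log(1+x)-x$. Then
\[
\log n-S_{\rm vN}(\rho)=\frac1n\tr f\bigl(\sqrt{n/s}\,A\bigr)=(1+o(1))\frac n{2s}.
\]
For $u>0$ this is Page's integral $\int f(\sqrt u\,x)p_1(x)\,dx=u/2$~\cite{Page}. For $u=0$ it follows from $f(x)\sim x^2/2$. Since $0\leq f(x)\leq x^2$, we also have $\log n-S_{\rm vN}(\Dec(\rho))=o(n/s)$. Thus $C_{\rm r}(\rho)=(1+o(1))n/(2s)$, and in the same way $C_{\rm r}(\sigma)=(1+o(1))n/(2t)$. So w.h.p.\ $C_{\rm r}(\sigma)>C_{\rm r}(\rho)$.
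\end{proof}

\subsection{Generic incomparability}

Two states from the same ensemble, $s=t$, lie far below the threshold of Theorem~\ref{thm:IO}, so they are w.h.p.\ incomparable under IO. For SIO the obstruction survives an unlimited supply of the source.

\begin{thm}\label{thm:copies}
There is an absolute constant $b>0$ such that, if $s\geq n$ and $n\leq t\leq b\,ns/\log^2n$, the following holds w.h.p. The state $\sigma$ lies outside the closure of the set of states that can be obtained from $\rho^{\otimes N}$, for some $N\geq1$, by SIO with postselection.
\end{thm}

\begin{proof}
Let $\Gamma_{xx'}=\rho_{xx'}/\sqrt{\rho_{xx}\rho_{x'x'}}$. By~\eqref{eq:sv}, w.h.p.\ all off-diagonal entries of $\Gamma$ have modulus at most $\eta=C\sqrt{\log n/s}$. Fix such a $\rho$, and take $L=1$.

A strictly incoherent operator from $N$ copies to one has the form $K=\sum_yc_y\kb{y}{w(y)}$, with distinct words $w(y)\in[n]^N$. Hence $\omega=K\rho^{\otimes N}K^\dagger$ has entries $d_yB_{yz}\overline{d_z}$, where
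\[
B_{yz}=\prod_{i=1}^N\Gamma_{w_i(y)w_i(z)},\qquad \|d\|^2=\tr\omega .
\]
The pairs $(y,z)$ whose words differ in at least three positions contribute at most $n\eta^3\tr\omega=o(\sqrt{n/s})\tr\omega$ to $\tr(V\omega)$. Let $B'$ be the matrix that keeps only the entries of $B$ for pairs at Hamming distance one or two.

As $N$ and $K$ vary, $B'$ takes only $n^{O(n)}$ values. To see this, join $y$ and $z$ when their words are at distance one or two. In a component with $m$ vertices the words agree outside at most $2m$ positions, and the other positions can be deleted without changing $B'$. The component is then described by a spanning tree, one word of length at most $2m$, and at most two changes of letter along each edge.

The matrix $V$ is independent of $\rho$. For fixed $B'$ and a fixed unit vector $d$, Hoeffding's inequality shows that $|\sum_{y,z} V_{zy}d_yB'_{yz}\overline{d_z}|>\eta v$ has probability at most $2\exp(-v^2/C)$. Take a union bound over $B'$ and over a $1/4$-net of unit vectors. We find that w.h.p., for all $N$ and $K$,
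\[
\tr(V\omega)\leq C\log n\sqrt{n/s}\;\tr\omega .
\]
This inequality passes to sums and limits. By Lemma~\ref{lem:witness}, $\sigma$ violates it if $b$ is small enough.
\end{proof}

The largest off-diagonal modulus in $\Gamma$ is the monotone of~\cite{LRA}, which is also unaffected by taking copies. Being a single number, it can forbid a conversion in one direction only. For $s=t$, Theorem~\ref{thm:copies} forbids both.

For DIO and MIO the case $s=t$ lies exactly on the threshold, and it is decided by fluctuations. We use the following result of Jain, Kwan and Michelen~\cite[Cor.~2.4 and Sec.~2.3]{JKM}. If $s=t$ and $s/n$ has a finite limit, then the variables $\tr[(n\rho)^k]-\tr[(n\sigma)^k]$, $k\geq2$, converge in finite-dimensional distribution to a centered Gaussian sequence $(\zeta_k)$, and
\begin{equation}\label{eq:JKM}
P(\zeta_k\geq0\text{ for all }k\geq2)=0 .
\end{equation}

\begin{thm}\label{thm:MIO}
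If $s=t\geq n$ and $s/n$ is bounded, then w.h.p.\ MIO converts neither of $\rho$ and $\sigma$ into the other. In particular, this holds for two independent Hilbert--Schmidt random states.
\end{thm}

\begin{proof}
We may assume that $s/n$ converges. Fix $k\geq2$ and write $\hat\rho=n\rho$. We claim that there are deterministic numbers $m_{n,k}$ such that
\begin{equation}\label{eq:Mconc}
M_k(\rho)-\tr\hat\rho^k-m_{n,k}\to0\quad\text{in probability}.
\end{equation}

The function $E\mapsto\tr[(\hat\rho E)^k]=\tr[(\hat\rho^{1/2}E\hat\rho^{1/2})^k]$ is convex. So any $E$ in~\eqref{eq:Mk} that does at least as well as $I$ satisfies $\sum_x(\hat\rho^k)_{xx}(E_{xx}-1)\leq0$. By~\eqref{eq:levy}, the numbers $(\hat\rho^k)_{xx}$ agree up to a relative error $\xi=C\log n/\sqrt n$. With $d_x=|E_{xx}-1|$, the constraint in~\eqref{eq:Mk} gives
\[
b\sum_x\min(d_x^2,d_x)\leq\sum_x\Bigl[E_{xx}-1+\frac{E_{xx}^{-k'}-1}{k'}\Bigr]=\sum_x(E_{xx}-1)\leq\xi\sum_xd_x .
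\]
It follows that $\sum_x\min(d_x^2,d_x)\leq Cn\xi^2$. Thus w.h.p.\ the infimum can be restricted to $\|E-I\|_2\leq C\log^2n$.

For such $E$, the function $\tr[(\hat\rho E)^k]-\tr\hat\rho^k$ has gradient $k[E(\hat\rho E)^{k-1}-\hat\rho^{k-1}]$ in $\hat\rho$. On $\{\|\hat\rho\|\leq C\}$ this gradient has Hilbert--Schmidt norm $O(\log^{2k}n)$. The map $X\mapsto\hat\rho$ is $O(n^{-1/2})$-Lipschitz on the set $\{\|X\|\leq C\sqrt s,\ \|X\|_2^2\geq ns/2\}$. So $M_k(\rho)-\tr\hat\rho^k$ agrees w.h.p.\ with an $o(1)$-Lipschitz function of $X$, and Gaussian concentration proves~\eqref{eq:Mconc}.

The same numbers $m_{n,k}$ serve for $\sigma$. A conversion of $\rho$ into $\sigma$ forces $M_k(\rho)\geq M_k(\sigma)$ for all $k$. For every $\ell$, its probability is therefore asymptotically at most $P(\zeta_2\geq0,\dots,\zeta_\ell\geq0)$. Let $\ell\to\infty$ and use~\eqref{eq:JKM}. The other direction is symmetric.
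\end{proof}

\section{Concluding remarks}\label{sec:remarks}

\subsection{Random assignment problems}

If $K$ is restricted to permutation matrices, maximizing $\tr(WKGK^\dagger)$ is a random quadratic assignment problem. Its analogue for two independent dense random graphs was solved by Du, Gong and Huang~\cite{DGH}. They showed that the first-moment bound gives the optimum, that greedy matching reaches a fraction $\sqrt{8/9}$ of it, and that no online algorithm does better. Our protocol starts from the same greedy idea.

Kraus operators, however, can also weight the basis vectors. Suppose that the first $un$ matched vectors carry a total weight $na(u)$, with $a(0)=0$ and $a(1)=1$. The greedy gain is then proportional to
\[
2\int_0^1\sqrt{a(u)a'(u)}\,du\leq\sqrt2 .
\]
Uniform weights give $4/3=\sqrt{8/9}\cdot\sqrt2$. The profile $a(u)=\sqrt u$ gives equality, and it is the one used in Appendix~\ref{app:lower}. Conversion also requires more than a large overlap, since the average output must reproduce every entry of the target.

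\subsection{Coherence and purity}

The channel in Theorem~\ref{thm:DIO} is a small correction of a unital channel built from majorization of the \emph{spectra}, which is the order of the resource theory of purity. This gives a generic, single-copy counterpart to the link between maximal coherence and purity found in~\cite{Streltsov}. The agreement of the DIO and MIO thresholds parallels the agreement of their many-copy rates~\cite{Chitambar}. Some conversions are possible under IO and impossible under DIO~\cite{Liu}. Theorems~\ref{thm:IO} and~\ref{thm:DIO} show that, for all sequences $s,t\geq n$, such pairs have vanishing probability.

\subsection{Open questions}

We have not treated environments smaller than $n$, nor the widths of the two transition windows. Theorem~\ref{thm:copies} shows that additional copies lower the SIO threshold by at most a factor $O(\log n)$, and we do not know whether they lower it at all. That theorem has no analogue for IO, which can distill coherence~\cite{WY}. The many-copy IO rate between two generic mixed states remains to be determined.

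\appendix

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Fix a small $\delta>0$, and put $\beta=\sqrt{2n\log n}$ and $k=\lceil\log^3n\rceil$. A plain union bound does not give the right constant, because $K$ may concentrate its weight on a few rows. We therefore treat light and heavy rows separately, using the two parts of the following lemma.

\begin{lem}\label{lem:V}
W.h.p.\ the matrix $V$ has the following properties.
\begin{itemize}
\item[(a)] For every diagonal $q$ with $0\leq q\leq I/k$ and $\tr q\leq1$,
\[
\|q^{1/2}Vq^{1/2}\|\leq C/\log n,\qquad \|q^{1/2}Vq^{1/2}\|_2^2\leq(\tr q)^2+C/\log n .
\]
\item[(b)] For every $H\subset[n]$ with $|H|\leq k$, and all independent circular complex Gaussians $(\gamma_y)_{y\in H}$ of total variance $u\leq n^2$,
\[
\E_\gamma\log\Bigl(1+\sum_{z\notin H}e^{\zeta_z}\Bigr)\leq\log n+(1+\delta)u+C,\qquad \zeta_z=2\re\sum_{y\in H}\gamma_yV_{yz}.
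\]
\end{itemize}
\end{lem}

\begin{proof}
(a) Consider sets $A,A'\subset[n]$ of size at most $k$. There are at most $(n+1)^{2k}$ such pairs. Hoeffding's inequality, with a net for the operator norm, shows that w.h.p.\ all of them satisfy
\[
\|V_{A\times A'}\|^2\leq Ck\log n,\qquad \sum_{y\in A,\,z\in A'}(|V_{yz}|^2-1)\leq Ck\sqrt{k\log n}.
\]
The admissible $q$ form the convex hull of the matrices $1_A/k$. Both $\|q^{1/2}Vq'^{1/2}\|^2$ and $\sum_{y,z} q_{yy}q'_{zz}(|V_{yz}|^2-1)$ are separately convex in $q$ and $q'$. This proves (a).

(b) Fix $H$ and the variances. Put $\mathcal{Z}=n\exp(\|\gamma\|^2+\delta u/2)$ and $\phi_z=\E_\gamma\log(1+e^{\zeta_z}/\mathcal{Z})$. The left side in (b) is at most
\[
\E_\gamma\log\mathcal{Z}+\sum_{z\notin H}\phi_z=\log n+(1+\delta/2)u+\sum_{z\notin H}\phi_z .
\]
The $\phi_z$ are independent and nonnegative. Since $V_{21}=\E[T_{21}|V_{21}]$, Jensen's inequality gives $\E_Ve^{\zeta_z}\leq e^{\|\gamma\|^2}$. Hence $\E\phi_z\leq1/n$.

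For every $V$, the variable $\zeta_z$ is a centered Gaussian of variance at most $2L^2u$. Let $m=(\log n+\delta u/2)/2$, so that $m^2\geq\delta u(\log n)/2$. Then $P_\gamma(\zeta_z>m)\leq n^{-\delta/(8L^2)}$, while $e^{\zeta_z}/\mathcal{Z}\leq n^{-1/2}$ when $\zeta_z\leq m$. By Cauchy--Schwarz, $\phi_z\leq(1+\sqrt u)n^{-b}$ for large $n$. Chernoff's bound now gives
\[
\sum_{z\notin H}\phi_z\leq6(1+\sqrt u)\leq\delta u/2+C
\]
except with probability $2^{-n^b}$.

This allows a union bound over all $H$ and all variances in $k^{-1}\mathbb{Z}\cap[0,n^2+1]$, which amount to $e^{O(k\log n)}$ cases. By convexity in $\gamma$, the left side in (b) is nondecreasing in each variance. Rounding the variances up adds at most $1$ to $u$, so the general case follows.
\end{proof}

Fix a matrix $V$ with these properties. They also hold for $-V$.

\emph{Step 1: types.} Write $K=\sum_xc_x\kb{g(x)}{x}$ with $g\colon[n]\to[n]$ and $\|c\|=1$. The matrix $K\Dec(R)K^\dagger$ is diagonal, so
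\[
F(g,c):=\tr(VKGK^\dagger)=s^{-1/2}\tr(K^\dagger VKXX^\dagger).
\]
Let $c$ range over a $\delta$-net of the unit sphere, of size $e^{O(n)}$. Put $q_y=\sum_{g(x)=y}|c_x|^2$, and call $y$ \emph{heavy} if $q_y>1/k$ and \emph{light} otherwise. Let $H$ be the set of heavy indices and $J=g^{-1}(H)$. The \emph{type} of $(g,c)$ is $(c,H,J,g|_J)$. Since $|H|\leq k$, there are $e^{O(n\log\log n)}$ types.

Fix a type, let $F^*$ be the maximum of $F$ over all $g$ of that type, and put $a=\sum_{x\in J}|c_x|^2$. All estimates below are uniform in the type.

\emph{Step 2: a bound for one type.} Let $e_x$ be the rows of $X$, and put $f_y=\sum_{g(x)=y}c_xe_x$ for $y\in H$. Let $P$ be the projection onto a $k$-dimensional space of row vectors that contains these $f_y$, chosen as a function of them. Let $K_0$ be $K$ with its heavy rows set to zero, and $M_g=K_0^\dagger VK_0$. The rows of $K_0$ are orthogonal, so Lemma~\ref{lem:V}(a) gives
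\[
\tr M_g=0,\qquad\|M_g\|\leq C/\log n,\qquad\|M_g\|_2^2\leq(1-a)^2+o(1).
\]
We have $F=F_0+F_1+F_2+F_3$, where
\begin{align*}
F_0&=s^{-1/2}\sum_{y,z\in H}V_{yz}f_zf_y^\dagger,&
F_1&=\sum_{x\notin J}2\re\sum_{y\in H}\gamma_{xy}V_{y\,g(x)},\qquad\gamma_{xy}=s^{-1/2}c_xe_xf_y^\dagger,\\
F_2&=s^{-1/2}\tr(M_gXPX^\dagger),&
F_3&=s^{-1/2}\tr(M_gX(I-P)X^\dagger).
\end{align*}
The term $F_0$ is the same for all $g$ of the type, and $\E F_0^2\leq L^2$. The rows $f_y/\sqrt{q_y}$ are independent standard Gaussians. So w.h.p.\ $|F_0|\leq\sqrt n$ and, by~\eqref{eq:sv}, the Gram matrix of these rows is $s(I+o(1))$. Condition on rows $(e_x)_{x\in J}$ with these two properties.

Apply~\eqref{eq:mgf} to $b(\log n)M_g$, with $b$ small, in each of the $k$ directions of $P$. A union bound over the at most $n^n$ maps $g$ gives w.h.p.\ $\max_gF_2\leq Cn/\sqrt s\leq C\sqrt n$.

The family $F_3$ is independent of the family $F_1$. Since $\beta\|M_g\|/\sqrt s=o(1)$, \eqref{eq:mgf} gives
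\[
\log\E e^{\beta F_3}\leq\tfrac12\beta^2\bigl[(1-a)^2+o(1)\bigr].
\]
Use Jensen's inequality to integrate out $F_3$. Then enlarge the sum over $g$ to all maps from $[n]\setminus J$ to $[n]\setminus H$, so that it factorizes. We obtain
\begin{align*}
\beta\,\E\max_g(F_1+F_3)_+&\leq\E\log\Bigl(1+\sum_ge^{\beta(F_1+F_3)}\Bigr)\\
&\leq\frac{\beta^2}2\bigl[(1-a)^2+o(1)\bigr]+\sum_{x\notin J}\E\log\Bigl(1+\sum_{z\notin H}e^{2\beta\re\sum_y\gamma_{xy}V_{yz}}\Bigr).
\end{align*}
The covariance of $(\gamma_{xy})_{y\in H}$ is at most $(1+o(1))|c_x|^2\operatorname{diag}(q_y)$, and by convexity we may replace it by this bound. By Lemma~\ref{lem:V}(b), the last sum is at most
\[
n\log n+(1+\delta+o(1))\beta^2a(1-a)+Cn .
\]
Now $n\log n=\beta^2/2$ and $(1-a)^2+2a(1-a)\leq1$. Hence $\E\max_g(F_1+F_3)_+\leq(1+\delta/2)\beta$ for large $n$. By Markov's inequality, after removing the conditioning,
\begin{equation}\label{eq:onetype}
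P\bigl(F^*\leq(1+2\delta)\beta,\ \|X\|\leq C\sqrt s\bigr)\geq\delta/5 .
\end{equation}

\emph{Step 3: all types.} Since $\|K^\dagger VK\|_2\leq L$, the function $F^*$ is $2CL$-Lipschitz on $\{\|X\|\leq C\sqrt s\}$. By Gaussian concentration around the set in~\eqref{eq:onetype},
\[
P\bigl(F^*>(1+3\delta)\beta,\ \|X\|\leq C\sqrt s\bigr)\leq e^{-bn\log n}.
\]
We can sum this over all types, for both $V$ and $-V$. For fixed $g$, $F(g,c)$ is a Hermitian form in $c$, so passing from the net to the sphere costs a factor $(1-2\delta)^{-1}$. As $\delta$ was arbitrary, w.h.p.\ all incoherent $K$ satisfy
\begin{equation}\label{eq:unnorm}
\tr(VKRK^\dagger)\leq(1+o(1))\,\beta s^{-1/2}\|K\|_2^2 .
\end{equation}

\emph{Step 4: normalization.} It remains to replace $\|K\|_2^2$ by $\tr\omega$, where $\omega=KRK^\dagger$. The rows $K_y$ have disjoint supports. Let $j=\log^{1/4}n$, and call a row \emph{wide} if its support has more than $n/j$ elements. There are at most $j$ wide rows. By~\eqref{eq:sv} and a union bound over $e^{o(n)}$ subsets, w.h.p.\ all principal submatrices of $R$ of order at most $n/j$ are $I+o(1)$. So the matrix $K'$ obtained by erasing the wide rows satisfies $\|K'\|_2^2\leq(1+o(1))\tr\omega$. We apply~\eqref{eq:unnorm} to $K'$.

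For the remaining terms, note that orthogonal rows $v,v'$ satisfy
\[
|vRv'^\dagger|\leq C\sqrt{n/s}\;(vRv^\dagger)^{1/2}(v'Rv'^\dagger)^{1/2}.
\]
This follows from~\eqref{eq:good} if $s/n$ exceeds a large constant, and from Cauchy--Schwarz otherwise. Apply it to each pair of distinct wide rows. Apply it also to each wide row $K_y$ and the row $v=(VK')_y$, for which $vRv^\dagger\leq C\|K'\|_2^2$. The terms of $\tr(V\omega)$ that involve a wide row then add up to at most $Cj\sqrt{n/s}\,\tr\omega=o(\beta s^{-1/2})\tr\omega$. Dividing by $\tr R$ completes the proof.\qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

We first construct a random $K$ whose average output is close to a multiple of $W$. We then remove the error exactly. Every random quantity whose expectation we estimate below has moments bounded by powers of $n$, uniformly in $s$ and $t$. Negligible events can therefore be discarded inside expectations. In particular we use~\eqref{eq:good} freely. By the assumption on $t$, it gives $\|S-I\|\leq C\sqrt{\log n/n}$.

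\subsection{The protocol}

Fix $0<\delta<1/5$. Put $p=n^{\delta-1}$, $\lambda=\log(1/p)$, $n_0=\lfloor\delta n\rfloor$, $n_1=\lfloor(1-\delta)n\rfloor$, and
\[
w_x=\delta^{-1/2}\quad(x\leq n_0),\qquad w_x=\tfrac12\sqrt{n/x}\quad(n_0<x\leq n_1).
\]
Then $\sum_{x'\leq x}w_{x'}=\sqrt{nx}+O(1)$ for $n_0\leq x\leq n_1$. In particular $\sum_xw_x\leq(1-\delta/3)n$ for large $n$. Denote the rows of $X$ and $Y$ by $e_x$ and $h_y$.

A \emph{run} goes through $x=1,\dots,n_1$, and assigns to each $x$ a coefficient $c_x$ and an index $g(x)$ not used before. Before step $x$ there are $N_x=n-x+1\geq\delta n$ \emph{unused} indices, and we set
\[
K^x=\sum_{x'<x}c_{x'}\kb{g(x')}{x'},\qquad F=K^xX/\sqrt s,\qquad \Lambda=Y^\dagger F/\sqrt t .
\]
For $x\leq n_0$, the index $g(x)$ is uniform among the unused ones, and $c_x=\pm\sqrt{w_x}$ with a fair sign. For $x>n_0$ and unused $y$, define
\[
v_y=(WF)_y=h_y\Lambda,\qquad \xi_y=e_xv_y^\dagger/\|v_y\| .
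\]
Almost surely $v_y\neq0$, and $\Lambda$ involves only the rows of $Y$ with used indices. Call an unused $y$ a \emph{candidate} if $|\xi_y|^2\geq\lambda$. Step $x$ is as follows.
\begin{itemize}
\item Each candidate $y$ is selected with probability $(1-\delta)/(pN_x)$, these events being mutually exclusive. We then set $g(x)=y$ and $c_x=\sqrt{w_x}\;\overline{\xi_y}/|\xi_y|$.
\item With the remaining probability the step is \emph{blank}: $g(x)$ is uniform among the unused indices, and $c_x=0$.
\item If the selection probabilities add up to more than one, there is an \emph{overflow}, and the step is blank.
\end{itemize}
The output is $K=K^{n_1+1}$. The \emph{history} of a run lists its indices, its signs and its blank steps. Given $X$ and $Y$, the history determines $K$. The conditional law of the history before step $x$ depends only on $Y,e_1,\dots,e_{x-1}$. Moreover,
\begin{equation}\label{eq:spread}
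\text{given $X$, $Y$ and the past, each value of $g(x)$ has probability at most }Cn^{-\delta}.
\end{equation}
Primes on $K^x$, $F$, $\Lambda$ and related objects refer to a second history. By~\eqref{eq:good}, any two histories, equal or not, satisfy
\begin{equation}\label{eq:traces}
\|F\|,\|\Lambda\|\leq C,\qquad \tr\Lambda^\dagger\Lambda'=\tr F^\dagger F'+O(n^{2/3})=\tr (K^{x})^\dagger K'^x+O(n^{2/3}).
\end{equation}
For the last equality, note that $\tr F^\dagger F'=\tr K'^xR(K^{x})^\dagger$ involves at most $n$ entries of $R$.

\subsection{One run}

The \emph{record} of a run consists of $Y$, the history, and the rows $e_x$ of the steps that are not blank. We compare it with an \emph{ideal} record, defined as follows. The indices are used in uniformly random order, and each step $x>n_0$ is blank with probability $\delta$. These choices are independent of each other and of $Y$. The first $n_0$ steps are as in the protocol. In a later step that is not blank, $e_x$ is a Gaussian row conditioned on $|\xi_{g(x)}|^2\geq\lambda$.

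\begin{lem}\label{lem:ideal}
Overflows are negligible, and so is the total variation distance between the real and the ideal record.
\end{lem}

\begin{proof}
Given the record before step $x>n_0$, let $\epsilon_x$ be the probability that a fresh Gaussian row $e_x$ causes an overflow. For such a row each $\xi_y$ is a standard complex Gaussian, so $y$ is a candidate with probability exactly $p$. If overflows were ignored, the real transition would thus be the ideal one. The two transitions differ in total variation by at most $\epsilon_x/p\leq n\epsilon_x$.

Call the record regular if $\|\Lambda\|\leq C$ and $\|\Lambda\|_2^2\geq\sqrt\delta\,n/2$. By~\eqref{eq:traces}, irregular records are negligible in the real process. Couple the two processes until they separate or the record becomes irregular. It then suffices to show that $\epsilon_x$, restricted to regular records, has negligible expectation in the ideal process.

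In the ideal process, given the rest of the record, the rows $h_y$ with unused $y$ are independent standard Gaussians. Since $\Lambda$ has rank at most $n$, \eqref{eq:HW} shows that $\|h_y\Lambda\|^2$ and $\|e_x\Lambda^\dagger\|^2$ equal $(1+O(n^{-1/3}))\|\Lambda\|_2^2$ outside a negligible event. Hence
\[
\xi_y=(1+O(n^{-1/3}))\,e_x\Lambda^\dagger h_y^\dagger/\|e_x\Lambda^\dagger\| .
\]
Given $e_x$, the quotients on the right are independent standard Gaussians. So the number of candidates is at most a binomial variable of mean $(1+o(1))pN_x$. As $pN_x\geq\delta n^\delta$, it exceeds $pN_x/(1-\delta)$ with negligible probability.
\end{proof}

Let $a_x$ be the ideal mean of $\|K^x\|_2^2$. For $x>n_0$,
\begin{equation}\label{eq:ax}
(1-\delta)\sqrt{nx}-C\leq a_x\leq(1-\delta/3)n .
\end{equation}
By Lemma~\ref{lem:ideal} and Hoeffding's inequality, $\|K^x\|_2^2=a_x+O(n^{2/3})$ outside a negligible event.

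\subsection{Two runs}

Consider two runs that are independent given $X$ and $Y$. Fix $x>n_0$ and $y$. Let $1_y$ and $1'_y$ indicate that $y$ is unused before step $x$ in the first and in the second run. Put $\Omega=K^xG(K^{x})^\dagger$.

\begin{lem}\label{lem:two}
Outside a negligible event, $1_y=1$ implies $\|v_y\|^2=a_x+O(n^{2/3})$, and $1_y1_y'=1$ implies
\begin{equation}\label{eq:overlap}
|\tr F^\dagger F'|+|v_yv_y'^\dagger|\leq Cn^{1-\delta}.
\end{equation}
Moreover,
\begin{equation}\label{eq:cross}
\E\bigl\|\av{1_y(W\Omega)_y}\bigr\|^2\leq Cn^{2-\delta/2}.
\end{equation}
\end{lem}

\begin{proof}
We first show that $h_y$ may be treated as independent of the runs. Modify the protocol so that $y$ is never a candidate. Take a history without overflow in which $y$ is unused before step $x$. The modification leaves its coefficients and its selection probabilities unchanged, and can only increase the probabilities of its blank steps. For any history in which $y$ is unused, neither the modified probability nor the matrices $K^x$, $\Lambda$ and $Y^\dagger\Omega$ depend on $h_y$. We can thus bound a probability by its modified version and integrate over $h_y$ first. Hence, when $y$ is unused in the runs concerned, \eqref{eq:HW} holds outside a negligible event for $h=h_y$ and each of the matrices
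\[
\Lambda\Lambda^\dagger,\qquad\Lambda\Lambda'^\dagger,\qquad Y^\dagger\Omega\Omega'Y/t .
\]

The first two matrices have Hilbert--Schmidt norm $O(\sqrt n)$. With~\eqref{eq:traces}, the first gives the claim about $\|v_y\|^2$. By~\eqref{eq:spread}, the number of steps at which the two runs choose the same index is dominated by a binomial variable of mean $Cn^{1-\delta}$. So $|\tr (K^{x})^\dagger K'^x|\leq Cn^{1-\delta}$ outside a negligible event, and the second matrix gives~\eqref{eq:overlap}.

Since $\|\Omega\|\leq C\sqrt n$, the third matrix has Hilbert--Schmidt norm $O(n^{3/2})$. It gives
\[
(W\Omega)_y(W\Omega')_y^\dagger=\tr(\Omega\Omega'S)+O(n^{5/3})=\tr\Omega\Omega'+O(n^{5/3}).
\]
The left side of~\eqref{eq:cross} is therefore at most $\E\av{|\tr\Omega\Omega'|}+Cn^{5/3}$. Expand along the second run:
\[
\tr\Omega\Omega'=2\re\sum_{j<x}c'_j\,\bigl(G(K'^j)^\dagger\Omega\bigr)_{j,\,g'(j)} .
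\]
Condition on $X$, $Y$ and the first run. The $j$th row of $G(K'^j)^\dagger\Omega$ has norm at most $Cn$, and it is known before $g'(j)$ is chosen. By~\eqref{eq:spread}, the chosen entry has mean square at most $Cn^{2-\delta}$. Hence $\av{|\tr\Omega\Omega'|}\leq Cn^{2-\delta/2}$.
\end{proof}

\subsection{The average output}

We have $KGK^\dagger=\sum_x\bigl(D^x+(D^x)^\dagger\bigr)$, where $D^x=c_x|g(x)\rangle\,e_xF^\dagger$. The random signs give $\av{D^x}=0$ for $x\leq n_0$. For $x>n_0$, up to a negligible term due to overflows, row $y$ of $\av{D^x}$ equals
\[
\frac{\sqrt{w_x}}{N_x}\,U_{x,y},\qquad U_{x,y}=\av{1_y\,\chi(\xi_y)\,e_xF^\dagger},\qquad \chi(\xi)=\frac{1-\delta}p\,\frac{\bar \xi}{|\xi|}\,1_{|\xi|^2\geq\lambda}.
\]
Let $\E_x$ denote integration over $e_x$. We split $U_{x,y}$ into the martingale difference $U_{x,y}-\E_xU_{x,y}$ and the drift $\E_xU_{x,y}$.

\emph{The martingale part.} In terms of two runs,
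\[
\E_x\|U_{x,y}\|^2=\bigl\langle1_y1_y'\,\E_x\bigl[\chi(\xi_y)\overline{\chi(\xi'_y)}\;e_xF^\dagger F'e_x^\dagger\bigr]\bigr\rangle .
\]
By Lemma~\ref{lem:two}, we may assume that the correlation of $\xi_y$ and $\xi'_y$ has modulus $\varrho\leq Cn^{-\delta}$. Given these two variables, $e_x$ is still standard Gaussian on the orthogonal complement of $v_y$ and $v'_y$. Since $\|F^\dagger F'\|\leq C$, the conditional mean of $e_xF^\dagger F'e_x^\dagger$ is
\[
\tr F^\dagger F'+O(1+|\xi_y|^2+|\xi'_y|^2).
\]
The joint density of $(\xi_y,\xi_y')$ is at most $C\exp[-(|\xi|^2+|\xi'|^2)/(1+\varrho)]$, and $\varrho\lambda\to0$. Therefore
\[
\E_x|\chi(\xi_y)\chi(\xi'_y)|\leq C,\qquad \E_x\bigl[|\chi(\xi_y)\chi(\xi'_y)|(|\xi_y|^2+|\xi'_y|^2)\bigr]\leq C\log n .
\]
With~\eqref{eq:overlap} this gives $\E\|U_{x,y}\|^2\leq Cn^{1-\delta}$. By orthogonality, the martingale part of each row of $\sum_x\av{D^x}$ has mean square norm at most $Cn^{-\delta}$.

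\emph{The drift.} Let $\mu=\E[\xi\chi(\xi)]$ for a standard complex Gaussian $\xi$, so that $(1-\delta)\sqrt\lambda\leq\mu\leq\sqrt{\lambda+1}$. Then
\[
\E_xU_{x,y}=\mu\Bigl\langle1_y\frac{v_yF^\dagger}{\|v_y\|}\Bigr\rangle,\qquad v_yF^\dagger=\bigl(WK^x\Dec(R)(K^x)^\dagger\bigr)_y+s^{-1/2}(W\Omega)_y .
\]
The row $v_yF^\dagger$ has norm $O(\sqrt n)$. First replace $\|v_y\|$ by $\sqrt{a_x}$, using Lemma~\ref{lem:two}. Then replace $\Dec(R)$ by $I$, using~\eqref{eq:good}, and drop the last term, using~\eqref{eq:cross} and $s\geq n$. These changes alter $\E_xU_{x,y}$ by at most $C\mu n^{-\delta/4}$ in root mean square. Since $\sum_x\sqrt{w_x}/N_x\leq C$, the same bound holds for each row after summation over $x$. What remains is the matrix with entries $W_{yz}\av{\Theta_{yz}}$, where
\[
\Theta_{yz}=\sum_{n_0<x\leq n_1}\frac{\mu\sqrt{w_x}}{N_x\sqrt{a_x}}\;1_{\{y\text{ unused before step }x\}}\,\bigl(K^x(K^x)^\dagger\bigr)_{zz},\qquad 0\leq\Theta_{yz}\leq\frac{C\mu}{\sqrt n}.
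\]
For $y\neq z$, the product of the last two factors in the sum has ideal mean $a_xN_x/(n(n-1))$. So $\Theta_{yz}$ has ideal mean $r/2$, where
\[
r=\frac{2\mu}{n(n-1)}\sum_{n_0<x\leq n_1}\sqrt{w_xa_x}.
\]
By~\eqref{eq:ax}, $w_xa_x\geq(1-\delta)n/2-C$. Hence, for large $n$,
\begin{equation}\label{eq:r}
(1-5\delta)\sqrt{2\log n/n}\leq r\leq C\sqrt{\log n/n}.
\end{equation}

Both $\Theta_{yz}$ and $(KK^\dagger)_{zz}$ depend only on the steps at which $y$ and $z$ are used, and on whether those steps are blank. We claim that these data are almost independent in two runs. Given $Y,e_1,\dots,e_{x-1}$ and both histories, each run updates its data with the ideal probabilities, up to an error $n\epsilon_x$ of negligible mean. By~\eqref{eq:spread}, the probability that both runs use an element of $\{y,z\}$ at step $x$ is at most $Cn^{-\delta}\cdot C/n$. So the joint transition is within $Cn^{-1-\delta}$, on average, of the product of two ideal transitions. Summing over $x$, the joint law of the data is within $Cn^{-\delta}$ in total variation of two independent ideal copies. With $\bar a=a_{n_1+1}/n\leq1-\delta/3$, it follows that
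\[
\E\bigl(\av{\Theta_{yz}}-r/2\bigr)^2\leq C\mu^2n^{-1-\delta},\qquad \E\bigl(\av{KK^\dagger}_{zz}-\bar a\bigr)^2\leq Cn^{-\delta}.
\]
Collecting the estimates and using $|W_{yz}|\leq C\log n$, we obtain for large $n$
\begin{equation}\label{eq:approx}
\E\|\av{KGK^\dagger}-rW\|_2^2+\E\|\av{KK^\dagger}-\bar aI\|_2^2\leq n^{1-\delta/3}.
\end{equation}

Finally, let the protocol go through the rows of $X$ in a uniformly random order, and include this order in $\av\cdot$. Inequality~\eqref{eq:approx} holds for each order, and so for the average by convexity. In addition, now $\av{K^\dagger K}\leq(n^{-1}\sum_xw_x)I\leq I$.

\subsection{Exact correction}

Write $\|\Xi\|_{\rm row}=\max_y\|\Xi_y\|$.

\begin{lem}\label{lem:correct}
There is a $b>0$ such that w.h.p.\ $(\Xi+\Xi^\dagger)/2\in\CC$ for every matrix $\Xi$ with zero diagonal and $\|\Xi\|_{\rm row}\leq b$.
\end{lem}

\begin{proof}
Put
\[
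m_2=\frac{\tr G^2}{n(n-1)},\qquad m_3=\frac{\tr G^3}{n(n-1)(n-2)}.
\]
The variables $|G_{xx'}|^2$, $x\neq x'$, have mean one and bounded variance, and they are independent for disjoint pairs. So w.h.p.\ $m_2=1+o(1)$. Also $|m_3|\leq C/\sqrt n$, because $\|G\|\leq C\sqrt n$.

Let $A$ have zero diagonal. Take a uniform permutation $\pi$ and independent fair signs $\iota_z$, and define
\[
K=\sum_yc_y\kb{y}{\pi(y)},\qquad c_y=\iota_y+\frac1{m_2}\sum_zA_{yz}\,\overline{G_{\pi(y)\pi(z)}}\;\iota_z .
\]
Averaging first over the signs and then over $\pi$ gives
\[
\av{KGK^\dagger}=A+A^\dagger+\frac{m_3}{m_2^2}(AA^\dagger)^\circ .
\]
The rows of $G$ have norm $O(\sqrt n)$, so $\av{KK^\dagger}$ and $\av{K^\dagger K}$ are at most $(1+C\|A\|_{\rm row}^2)I$. Furthermore,
\[
\|m_3(AA'^\dagger)^\circ\|_{\rm row}\leq C\|A\|_{\rm row}\|A'\|_{\rm row}.
\]
For $b$ small, the map $A\mapsto\Xi-m_3(AA^\dagger)^\circ/(2m_2^2)$ is therefore a contraction of the ball $\|A\|_{\rm row}\leq2b$ into itself. At its fixed point $\av{KGK^\dagger}=\Xi+\Xi^\dagger$, and $K/\sqrt2$ satisfies the constraints that define $\CC$.
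\end{proof}

Return to the matrix $K$ of~\eqref{eq:approx}, and let $\Delta=rW-\av{KGK^\dagger}$. Call $y$ \emph{bad} if $\|\Delta_y\|>n^{-\delta/12}$ or $\av{KK^\dagger}_{yy}>1$. By~\eqref{eq:approx} and Markov's inequality, w.h.p.\ there are at most $n^{1-\delta/7}$ bad indices. Let $P$ be the diagonal projection onto the other indices. Then $PK$ satisfies both constraints, so $P\av{KGK^\dagger}P\in\CC$. Moreover,
\[
rW=P\av{KGK^\dagger}P+\frac{\Xi+\Xi^\dagger}2,\qquad \Xi=P\Delta P+r(I+P)W(I-P).
\]
The matrix $\Xi$ has zero diagonal, and
\[
\|\Xi\|_{\rm row}\leq n^{-\delta/12}+Cr\,n^{1/2-\delta/14}\log n=o(1).
\]
By Lemma~\ref{lem:correct} and the convexity of $\CC$, we get $rW\in(1+o(1))\CC$. Since $\delta$ is arbitrary and $0\in\CC$, \eqref{eq:r} proves Proposition~\ref{prop:lower}.\qed

\end{document}
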